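\documentclass[11pt]{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathcal{P}_n}

\begin{document}

\title[Two Moments of the 1-Wasserstein Distance]{Two Moments of the 1-Wasserstein Distance on the Standard Simplex by Random Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frohmader and Volkmer found the first two moments of the 1-Wasserstein distance between two probability measures on $\{1,\dots,n\}\subset\R$ drawn independently and uniformly from the standard simplex. We give a short elementary proof of both formulas for every $n$. The difference of the two distribution functions has a density that depends only on its total variation, and this property survives the deletion of a uniformly chosen coordinate. The first moment is then a Wallis product, and the second reduces to two integrals over a hexagon and the variance of a beta distribution.
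\end{abstract}

\maketitle

\section{Introduction}

The 1-Wasserstein distance $W_1(\mu,\nu)$, also called the earth mover's distance, is the least cost of carrying a probability measure $\mu$ onto a probability measure $\nu$ when each unit of mass pays the distance it travels. For measures on the real line with finite means, it is the $L^1$ distance between the distribution functions $F_\mu$ and $F_\nu$ \cite{Val}. For measures on $[n]=\{1,\dots,n\}$ this classical fact reads
\begin{equation}\label{eq_W1}
W_1(\mu,\nu)=\sum_{i=1}^{n-1}|S_i|,\qquad S_i=F_\mu(i)-F_\nu(i).
\end{equation}
The probability measures on $[n]$ form the standard simplex
\[
\Pn=\{\mu\in\R^n:\ \mu_i\ge0,\ \mu_1+\dots+\mu_n=1\}.
\]
Throughout, $\mu$ and $\nu$ are independent and uniformly distributed on $\Pn$, and $X_n=W_1(\mu,\nu)$.

Bourn and Willenbring \cite{BW} obtained a recurrence that determines $\E(X_n)$. Frohmader and Volkmer \cite{FV} then found closed forms for $\E(X_n)$ and $\E(X_n^2)$. They express each moment through a recursively defined family of polynomials, guess the diagonal coefficients by computer, and confirm the guess by induction with a table of binomial sums. They also derive the mean from the recurrence of \cite{BW}.

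Other routes are known. The mean is the case $p=1$ of a formula of Caracciolo, Di Gioacchino, Malatesta and Molinari \cite[(2.5)]{CDMM} for $\sum_i\E|S_i|^p$, which arose in the random assignment problem. They evaluate each term by a Selberg integral and then sum the resulting quotients of gamma functions. Erickson \cite{Eri} writes the mean, for any number of measures, as the integral of a polynomial. Both methods treat one coordinate at a time, so they do not give the mixed terms $\E|S_iS_j|$ of the second moment. Defant, F\'eray, Nadeau and Williams \cite{DFNW} compute two moments of a discrete analogue, the area between two lattice paths in a rectangle, by solving functional equations for generating functions. The link between their setting and $W_1$ is described in \cite{BE}.

Here we deduce both formulas of \cite{FV} from one lemma on deleting a coordinate. Section~\ref{sec_main} states the formulas and says where their factors come from. Section~\ref{sec_approach} sets up and proves the lemma. Sections~\ref{sec_first} and~\ref{sec_second} apply it to the first and second moment.

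\section{Main Result and Discussion}\label{sec_main}

We prove the two theorems of \cite{FV}.

\begin{thm}\label{thm_first}
For every $n\ge1$,
\[
\E(X_n)=\frac{2^{2n-3}(n-1)\,(n-1)!^2}{(2n-1)!}.
\]
\end{thm}

\begin{thm}\label{thm_second}
For every $n\ge1$,
\[
\E(X_n^2)=\frac{(n-1)(7n-4)}{30n}.
\]
\end{thm}

The proof produces both answers in factored form. The first appears as
\[
\E(X_n)=\frac{n-1}{2}\cdot\frac23\cdot\frac45\cdots\frac{2n-2}{2n-1},
\]
a product built up one dimension at a time. The second appears as the pair of identities
\begin{equation}\label{eq_factors}
\E(X_n^2)=\frac{7n-4}{10}\sum_{i=1}^{n-1}\E(S_i^2),
\qquad
\sum_{i=1}^{n-1}\E(S_i^2)=\frac{n-1}{3n}.
\end{equation}
The saving is that no individual term $\E|S_i|$ or $\E|S_iS_j|$ is computed. For $n\ge3$, the average of $\E|S_iS_j|$ over $i<j$ turns out to be $7/10$ of the average of $\E(S_i^2)$, and this ratio is read off from a hexagon that does not depend on $n$. Thus no binomial sums, generating functions or Selberg integrals are needed, and nothing has to be guessed.

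Besides \eqref{eq_W1} and calculus, we use only that the distribution $\operatorname{Beta}(a,b)$, whose density on $[0,1]$ is proportional to $r^{a-1}(1-r)^{b-1}$, has mean $\frac{a}{a+b}$ and variance $\frac{ab}{(a+b)^2(a+b+1)}$.

\section{Approach}\label{sec_approach}

Since $X_1=0$, both theorems hold for $n=1$. Let $m=n-1\ge1$ and $S=(S_1,\dots,S_m)$.

For $x\in\R^k$, put $x_0=x_{k+1}=0$ and define the norm
\[
N(x)=\frac12\sum_{i=1}^{k+1}|x_i-x_{i-1}|,
\]
with unit ball $B_k$. For $k=1$ it is the absolute value. Call a random vector $Z\in\R^k$ \emph{radial}, with \emph{profile} $f$, if it has density $f(N(z))$, where $f\ge0$ is a bounded Borel function vanishing on $(1,\infty)$.

If $\varphi\ge0$ is continuous and positively homogeneous of degree $p\ge0$, then $\int_{\{N\le r\}}\varphi=r^{k+p}\int_{B_k}\varphi$. For radial $Z$ this gives the usual polar formula
\begin{equation}\label{eq_polar}
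\E\,\varphi(Z)=(k+p)\int_0^\infty r^{k+p-1}f(r)\,dr\cdot\int_{B_k}\varphi(z)\,dz .
\end{equation}
The same scaling with $\varphi=1$ shows that $N(Z)$ has density proportional to $r^{k-1}f(r)$.

Our starting point is the classical fact that a simplex meets a translate of itself in a homothetic copy; see Rogers and Shephard \cite{RS}.

\begin{lem}\label{lem_start}
The vector $S$ is radial, with profile proportional to $(1-r)^m$ on $[0,1]$.
\end{lem}

\begin{proof}
Fix $x\in\R^m$ and let $\delta_i=x_i-x_{i-1}$ for $1\le i\le n$, so that $S=x$ means $\mu=\nu+\delta$. The change of variables $(\mu,\nu)\mapsto(S,\nu)$ is affine and one-to-one. Hence the density of $S$ at $x$ is proportional to the $m$-dimensional volume of
\[
\{\nu\in\Pn:\ \nu+\delta\in\Pn\}
=\Big\{\nu\in\R^n:\ \nu_i\ge\max(0,-\delta_i),\ \sum_i\nu_i=1\Big\}.
\]
Since $\sum_i\delta_i=0$, the lower bounds add up to $N(x)$. So this set is empty if $N(x)>1$, and is a translate of $(1-N(x))\Pn$ otherwise.
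\end{proof}

The next lemma is the main step. It was suggested by the well-known stability of the Laplace distribution under geometric random sums \cite{KKP}, which we do not use. We know of no earlier source for it in this form.

\begin{lem}\label{lem_delete}
Let $k\ge2$, and let $Z\in\R^k$ be radial with profile $f$. Delete one coordinate, chosen uniformly and independently of $Z$. The resulting vector in $\R^{k-1}$ is radial, with profile
\begin{equation}\label{eq_profile}
g(r)=\frac2k\,rf(r)+2\int_r^\infty f(u)\,du .
\end{equation}
\end{lem}

\begin{proof}
Let $y\in\R^{k-1}$, $r=N(y)$ and $1\le j\le k$. Inserting a number $t$ between the entries $y_{j-1}$ and $y_j$ increases $N$ by
\[
\tfrac12\big(|t-y_{j-1}|+|y_j-t|-|y_j-y_{j-1}|\big),
\]
which is the distance from $t$ to the interval with endpoints $y_{j-1}$ and $y_j$. Integrate over $t$ in this interval and in the two half-lines outside it. We find that $Z$ with its $j$th coordinate deleted has density
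\[
|y_j-y_{j-1}|\,f(r)+2\int_r^\infty f(u)\,du
\]
at $y$. Now average over $j$, using $\sum_{j=1}^k|y_j-y_{j-1}|=2r$.
\end{proof}

Starting from $Z_m=S$, delete coordinates one at a time in this way to obtain $Z_{m-1},\dots,Z_1$. By the two lemmas, every $Z_k$ is radial. By construction, $Z_k$ lists in order the $S_i$ whose indices lie in a uniformly random $k$-element subset of $[m]$, independent of $S$.

\section{Proof of Theorem \ref{thm_first}}\label{sec_first}

Since $Z_1$ is a uniformly chosen coordinate of $S$, we have $\E(X_n)=m\,\E N(Z_1)$. We follow the mean of $N$ through the deletions.

For $2\le k\le m$, let $f$ and $g$ be the profiles of $Z_k$ and $Z_{k-1}$. By \eqref{eq_profile} and Fubini's theorem, for $q>0$,
\[
\int_0^\infty r^{q-1}g(r)\,dr=2\Big(\frac1k+\frac1q\Big)\int_0^\infty r^qf(r)\,dr .
\]
The densities of $N(Z_{k-1})$ and $N(Z_k)$ are proportional to $r^{k-2}g(r)$ and $r^{k-1}f(r)$. Dividing the case $q=k$ by the case $q=k-1$ therefore gives
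\[
\E N(Z_{k-1})=\frac{\frac1k+\frac1k}{\frac1k+\frac1{k-1}}\,\E N(Z_k)=\frac{2k-2}{2k-1}\,\E N(Z_k).
\]
By Lemma~\ref{lem_start}, $N(Z_m)$ has density proportional to $r^{m-1}(1-r)^m$ on $[0,1]$, so its mean is $m/(2m+1)$. Hence
\[
\E(X_n)=\frac{m^2}{2m+1}\prod_{k=2}^m\frac{2k-2}{2k-1}
=\frac m2\prod_{k=1}^m\frac{2k}{2k+1}
=\frac m2\cdot\frac{4^m\,m!^2}{(2m+1)!}.
\]
With $m=n-1$, this is Theorem~\ref{thm_first}. \qed

\section{Proof of Theorem \ref{thm_second}}\label{sec_second}

We prove the two identities \eqref{eq_factors}. Write $Q=\sum_{i=1}^m\E(S_i^2)$.

In the plane, $N(x,y)$ equals $\max(|x|,|y|)$ when $xy\ge0$, and $|x|+|y|$ when $xy\le0$. So $B_2$ is a hexagon made of two unit squares and two right triangles with unit legs, one piece in each quadrant. Therefore
\[
\int_{B_2}2|xy|\,dx\,dy=2\cdot\frac12+2\cdot\frac1{12}=\frac76,
\]
\[
\int_{B_2}(x^2+y^2)\,dx\,dy=2\cdot\frac23+2\cdot\frac16=\frac{10}6 .
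\]
Both integrands are homogeneous of degree two. By \eqref{eq_polar}, their expectations are in the ratio $7:10$ for every radial vector in $\R^2$. For $m\ge2$, we apply this to $Z_2$ and obtain
\[
\sum_{i<j}2\,\E|S_iS_j|=\frac7{10}\sum_{i<j}\E(S_i^2+S_j^2)=\frac7{10}(m-1)Q .
\]
For $m=1$ all three expressions are zero. Expanding the square of \eqref{eq_W1} now gives
\[
\E(X_n^2)=Q+\frac7{10}(n-2)Q=\frac{7n-4}{10}\,Q .
\]

It remains to find $Q$, which is a standard calculation. The vector $(F_\mu(1),\dots,F_\mu(m))$ is uniform on $\{0\le u_1\le\dots\le u_m\le1\}$. The slice $u_i=t$ of this set has volume proportional to $t^{i-1}(1-t)^{n-i-1}$. So $S_i$ is the difference of two independent $\operatorname{Beta}(i,n-i)$ variables, and
\[
Q=\sum_{i=1}^{n-1}\frac{2i(n-i)}{n^2(n+1)}
=\frac{2}{n^2(n+1)}\cdot\frac{n^3-n}{6}=\frac{n-1}{3n}.
\]
This proves \eqref{eq_factors}, and with it Theorem~\ref{thm_second}. \qed

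\end{document}
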